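# Monotone bilevel equilibria with an asymptotically nonexpansive constraint: a convergent method needs a rate bound or a boundedly compact domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a nonempty closed convex subset of a real Hilbert space. Algorithms that combine an asymptotically nonexpansive mapping $T$, with $\operatorname{Lip}(T^k)\le 1+\theta_k$, and further constraints come with hypotheses on the decay of $\theta_k$. We determine when such hypotheses are needed. Fix a set $\Theta$ of nonincreasing null sequences, and allow every method that evaluates $T$ finitely many times per iteration. For monotone bilevel equilibrium problems of Lipschitz type with a strongly monotone upper level, methods that converge for all $T$ with rates in $\Theta$ exist for all consistent data if and only if $C$ is boundedly compact or one positive null sequence $\{s_k\}$ satisfies $\theta_k/s_k\to0$ for all $\theta\in\Theta$. In these two cases an explicit algorithm converges strongly. In every other case, even finding a fixed point of $T$ in one known half-space is impossible. Each deterministic or randomized method has a consistent instance on which it almost surely fails to converge weakly to a solution, and an instance with a unique solution on which it almost surely fails to converge to it strongly.

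**MSC:** 47H09; 47H10; 47J25; 65J20; 90C33

**Keywords:** Monotone bilevel equilibrium problem; Asymptotically nonexpansive mapping; Common fixed point; Nonexistence of algorithms; Strong convergence

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, $C\subset\mathcal H$ a nonempty closed convex set, and $P_C$ the metric projection. By a *rate* we mean a nonincreasing sequence $\theta=\{\theta_k\}_{k\ge1}$ with limit $0$. A mapping $T:\mathcal H\to C$ *has rate* $\theta$ if

$$\|T^kx-T^ky\|\le(1+\theta_k)\|x-y\|\qquad\forall x,y\in\mathcal H,\ k\ge1.$$

The mappings that have some rate are the asymptotically nonexpansive mappings of Goebel and Kirk [8]. A self-mapping $T$ of $C$ fits this description after it is replaced by $TP_C$.

For a bifunction $f$ and a convex set $D$, the equilibrium problem $\mathrm{EP}(D,f)$ asks for $x\in D$ with $f(x,y)\ge0$ for all $y\in D$. We write $\mathrm{Sol}(D,f)$ for its solution set. A general system of variational inequalities (GSVI) for two operators $B_1,B_2$ is equivalent to the fixed point problem for $G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2)$; see [5]. Following Anh and An [1], He et al. [9] studied the monotone bilevel equilibrium problem

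$$\mathrm{EP}(\Omega,\Psi),\qquad \Omega=\mathrm{Fix}(T)\cap\mathrm{Fix}(G)\cap\mathrm{Sol}(C,\Phi)\cap\bigcap_{i\ge1}\mathrm{Fix}(T_i). \tag{1.1}$$

Here $\Phi$ is monotone, $\Psi$ is strongly monotone, the $T_i$ are nonexpansive, and $T$ is asymptotically nonexpansive.

When $T$ stands alone, its rate need not be known. In 1979, Hirano and Takahashi [10] proved that for bounded $C$ and $x\in C$ the means

$$\frac1k\sum_{j=0}^{k-1}T^jx \tag{1.2}$$

converge weakly to a fixed point of $T$. The iterations that have been combined with other constraints all require more. Schu's iteration [18] and its version for two mappings [13] assume $\sum_k\theta_k<\infty$. The hybrid method of Kim and Xu [14] builds the numbers $\theta_k$ into its cutting sets. Cai et al. [4], who coupled $T$ with a GSVI, require $\theta_k$ to be negligible relative to the viscosity parameter. The strong convergence theorems for (1.1) in [9] assume

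$$\frac{\theta_k}{s_k}\to0,\qquad \sum_{k}\theta_k<\infty,\qquad T^kx^k-T^{k+1}x^k\to0, \tag{1.3}$$

where $s_k\to0$ is the upper-level step size and $x^k$ is the iterate.

The definition of $T$ supplies only $\theta_k\to0$, and this is enough for (1.1) to have a unique solution. It is therefore natural to ask whether a better algorithm converges under $\theta_k\to0$ alone, as (1.2) does.

We show that no such algorithm exists unless $C$ is boundedly compact. This holds for all methods that use finitely many values of $T$ per iteration, even with exact arithmetic, unlimited memory and randomization. It holds even if the only other constraint is one linear inequality, there is no upper level, and weak convergence to any solution with any positive probability counts as success.

More precisely, Theorem 3.1 attaches to every method a null sequence $\{s_k\}$ such that the method fails on some mapping of rate $\theta$ whenever $\theta_k/s_k\not\to0$. Thus a restriction of the first kind in (1.3) is unavoidable. Theorem 3.2 shows that this restriction alone suffices for (1.1), under the standing assumptions of Section 2, and that it too can be dropped when $C$ is boundedly compact. Theorem 3.3 combines the two results into a necessary and sufficient condition for every domain $C$ and every set of rates.

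## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The set $C$ is *boundedly compact* if its closed bounded subsets are norm compact. A set $\Theta$ of rates is *dominated* if there is a positive null sequence $\{s_k\}$ with $\theta_k/s_k\to0$ for every $\theta\in\Theta$. Let $\mathbb P$ be Lebesgue measure on $[0,1]$.

**Definition 2.1** A *method* is a sequence of maps $\mathcal M_k:[0,1]\times C^{k-1}\to\mathcal H\times\mathcal H$. Its *run* on $T$ with seed $\omega\in[0,1]$ consists of the *queries* $p^k$ and the *outputs* $x^k$ given by

$$(p^k,x^k)=\mathcal M_k(\omega,Tp^1,\dots,Tp^{k-1}),\qquad k\ge1.$$

We require only that $p^k$ and $x^k$ be measurable in $\omega$ for each asymptotically nonexpansive $T$. A method is *deterministic* if it ignores $\omega$. In that case the maps $\mathcal M_k$ are completely arbitrary.

A method may depend in any way on all data other than $T$. Schemes with finitely many evaluations of $T$ per iteration are covered by repeating outputs. In particular, the algorithms of [9] are covered, because their implicit equations do not involve $T$ at the unknown point.

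**Lemma 2.1** (see [6, 8]) *Let $T$ be asymptotically nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. Then $\mathrm{Fix}(T)$ is closed and convex. If $x^k\in C$, $x^k\rightharpoonup x$ and $x^k-Tx^k\to0$, then $Tx=x$.*

**Lemma 2.2** (see [20]) *Suppose that $\Gamma_k\ge0$ and $\Gamma_{k+1}\le(1-\gamma_k)\Gamma_k+\gamma_kb_k$, where $\gamma_k\in(0,1)$, $\sum_k\gamma_k=\infty$ and $\limsup_k b_k\le0$. Then $\Gamma_k\to0$.*

The next two lemmas supply the geometry for the negative result.

**Lemma 2.3** *If $C$ is not boundedly compact, there are $q\in C$, $r>0$ and an orthonormal sequence $\{e_n\}$ such that $q+\sum_n\xi_ne_n\in C$ whenever $\xi_n\ge0$ and $\sum_n\xi_n\le r$.*

*Proof* There are $p\in C$, $\gamma>0$ and vectors $v_n\rightharpoonup0$ with $p+v_n\in C$ and $\|v_n\|\ge2\gamma$. The projections of $v_n$ onto any fixed finite-dimensional subspace tend to $0$. Passing inductively to a linearly independent subsequence, we may therefore assume that the projection $\sum_{i<n}\lambda_{ni}v_i$ of $v_n$ onto the span of its predecessors has norm at most $\gamma$, and that $|\lambda_{ni}|\le2^{-i}$. The vectors $\tilde v_n=v_n-\sum_{i<n}\lambda_{ni}v_i$ are orthogonal and have norm at least $\gamma$.

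Put $q=p+\frac13\sum_i2^{-i}v_i$. Let $\eta_n\ge0$ be finitely supported with $\sum_n\eta_n\le\frac13$. Then $q+\sum_n\eta_n\tilde v_n=p+\sum_i\kappa_iv_i$, where

$$\kappa_i=\tfrac132^{-i}+\eta_i-\sum_{n>i}\eta_n\lambda_{ni}\in\bigl[0,\ \eta_i+\tfrac232^{-i}\bigr].$$

Since $\sum_i\kappa_i\le1$, this point belongs to $C$. Take $e_n=\tilde v_n/\|\tilde v_n\|$ and $r=\gamma/3$. Infinite sums are covered because $C$ is closed. □

**Lemma 2.4** *For a nonempty closed convex set $F$ and $\sigma\in[0,\pi/2]$, put $Q_{F,\sigma}v=P_Fv+(\cos\sigma)(v-P_Fv)$. Then*

$$\|Q_{F,\sigma}v-Q_{F,\sigma'}v'\|^2\le\|v-v'\|^2+(\sigma-\sigma')^2\operatorname{dist}(v,F)\operatorname{dist}(v',F).$$

*Proof* Write $p=P_Fv$ and $n=v-p$, and define $p',n'$ likewise. The left side equals

$$\|p-p'\|^2+2\cos\sigma\,\langle n,p-p'\rangle+2\cos\sigma'\langle n',p'-p\rangle+\|n\cos\sigma-n'\cos\sigma'\|^2.$$

Both inner products are nonnegative, so replacing the cosines in front of them by $1$ gives an upper bound. Adding $\|n\sin\sigma-n'\sin\sigma'\|^2$ to the last term turns it into

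$$\|n-n'\|^2+2\bigl(1-\cos(\sigma-\sigma')\bigr)\langle n,n'\rangle\le\|n-n'\|^2+(\sigma-\sigma')^2\|n\|\|n'\|.$$

Summing these bounds proves the claim. □

For problem (1.1) we make the following standing assumptions.

**(H1)** Each $T_i:C\to C$ is nonexpansive. For $j=1,2$, the operator $B_j:\mathcal H\to\mathcal H$ is $\kappa_j$-inverse-strongly monotone and $0<\mu_j\le2\kappa_j$. Hence $G$ is nonexpansive.

**(H2)** The bifunctions $\Phi,\Psi:C\times C\to\mathbb R$ vanish on the diagonal and are convex and lower semicontinuous in the second variable. Both satisfy Mastroeni's Lipschitz-type condition [15] with some $L>0$:

$$f(x,z)\le f(x,y)+f(y,z)+L\|x-y\|^2+L\|y-z\|^2\qquad\forall x,y,z\in C. \tag{2.1}$$

Moreover, $\Phi(x,y)+\Phi(y,x)\le0$ and $\Psi(x,y)+\Psi(y,x)\le-\nu\|x-y\|^2$ for some $\nu>0$.

**(H3)** $T$ is asymptotically nonexpansive and $\Omega\neq\emptyset$.

For a convex lower semicontinuous $\varphi:C\to\mathbb R$, let $\operatorname{prox}_\varphi(x)$ minimize $\varphi+\frac12\|\cdot-x\|^2$ over $C$. The point $x^+=\operatorname{prox}_\varphi(x)$ satisfies

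$$\langle x-x^+,w-x^+\rangle\le\varphi(w)-\varphi(x^+)\qquad\forall w\in C. \tag{2.2}$$

**Lemma 2.5** *Assume (H1)–(H3), and let $f$ be $\Phi$ or $\Psi$.*

(i) *If $x,q\in C$, $s>0$, $\lambda\in(0,1]$ and $x^+=\operatorname{prox}_{sf(x,\cdot)}(x)$, then*

$$\langle x-x^+,q-x^+\rangle\le s\Bigl[f(x^+,q)+\frac L\lambda\|x-x^+\|^2+L\lambda\|q-x^+\|^2\Bigr].$$

(ii) *For convex $D\subset C$, a point $x\in D$ lies in $\mathrm{Sol}(D,f)$ if and only if $f(y,x)\le0$ for all $y\in D$.*

(iii) *Problem (1.1) has exactly one solution $x^*$.*

*Proof* (i) Take $w=x^++\lambda(q-x^+)$ in (2.2). Bound $f(x,w)-f(x,x^+)$ by (2.1), use $f(x^+,w)\le\lambda f(x^+,q)$, and divide by $\lambda$.

(ii) Necessity follows from monotonicity. For sufficiency, (2.1) with $z=x$ gives $f(x,y)\ge-2L\|x-y\|^2$ for all $y\in D$. Replace $y$ by $x+\lambda(y-x)$, use convexity, divide by $\lambda$, and let $\lambda\downarrow0$.

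(iii) By (ii) and Lemma 2.1, $\Omega$ is closed and convex. The bifunction $\tilde\Psi(x,y)=\Psi(x,y)+\frac\nu2\|x-y\|^2$ is monotone. The sets $\{x\in\Omega:\tilde\Psi(y,x)\le0\}$, $y\in\Omega$, are closed and convex. They are also bounded, because $\Psi(y,\cdot)$ has a continuous affine minorant. For every convex combination $x=\sum_i\lambda_iy_i$ of points of $\Omega$,

$$\sum_i\lambda_i\tilde\Psi(y_i,x)\le\sum_{i,j}\lambda_i\lambda_j\tilde\Psi(y_i,y_j)\le0,$$

so $x$ lies in one of the sets indexed by the $y_i$. By Fan's lemma [7], weakly compact sets with this covering property have a common point. By (ii), that point solves (1.1). Strong monotonicity gives uniqueness. □

The positive result concerns the following explicit relative of the algorithms in [9]. Its first step is the extragradient step of [19].

**Algorithm 2.1** ***Initial step***: *Choose $x^1\in C$ and $0<\alpha<1/(2L)$.*

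***Step 1.*** *Put $y^k=\operatorname{prox}_{\alpha\Phi(x^k,\cdot)}(x^k)$ and $z^k=\operatorname{prox}_{\alpha\Phi(y^k,\cdot)}(x^k)$.*

***Step 2.*** *Put*

$$(q^k_1,\dots,q^k_{k+4})=(z^k,\,T^kx^k,\,T^{k+1}x^k,\,Gx^k,\,T_1x^k,\dots,T_kx^k),\qquad v^k=x^k+\sum_{i=1}^{k+4}2^{-i-1}(q_i^k-x^k).$$

***Step 3.*** *Choose $s_k>0$ and put $x^{k+1}=\operatorname{prox}_{s_k\Psi(v^k,\cdot)}(v^k)$.*

We consider two rules for $s_k$.

**(S1)** The sequence is fixed in advance, with $s_k\to0$, $\sum_ks_k=\infty$, and $\theta_k/s_k\to0$ for some rate $\theta$ of $T$.

**(S2)** The set $C$ is boundedly compact, and $Z_k\subset C$ is a finite $k^{-2}$-net of $\{x\in C:\|x-x^1\|\le k\}$. We put $s_k=1/k+\hat\theta_k^{1/2}$, where $\hat\theta_k$ is the least nonnegative number such that

$$\|T^nx^k-T^np\|\le(1+\hat\theta_k)\|x^k-p\|\qquad\forall p\in Z_k,\ n\in\{k,k+1\}.$$

*Remark 2.1* In [9], $\Psi$ is also assumed to be jointly weakly continuous. If $x^k\rightharpoonup x$ in $C$, this gives $\nu\|x^k-x\|^2\le-\Psi(x^k,x)-\Psi(x,x^k)\to0$. Those hypotheses therefore force $C$ to be boundedly compact. Assumption (H2) places no restriction on $C$.

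## 3 Main results

We begin with the obstruction. Call $T$ *uniformly asymptotically regular* if $\sup_{x\in\mathcal H}\|T^{k+1}x-T^kx\|\to0$. Such a mapping satisfies the last condition of (1.3) along every sequence.

**Theorem 3.1** *Suppose that $C$ is not boundedly compact. There is a closed half-space $K$, depending only on $C$, with the following property. To every method there corresponds a sequence $s_k\downarrow0$ such that, for every rate $\theta$ with $\theta_k/s_k\not\to0$, each of the following holds for some uniformly asymptotically regular mapping $T:\mathcal H\to C$ of rate $\theta$.*

(i) *The set $\mathrm{Fix}(T)\cap K$ is nonempty, and almost surely the outputs do not converge weakly to a point of it.*

(ii) *The set $\mathrm{Fix}(T)\cap K$ is a single point, and almost surely the outputs do not converge strongly to it.*

*Proof* We construct mappings whose fixed points in $K$ encode the minimizers of an affine function. The function can be changed slightly, at any stage of a run, in a way that is unlikely to affect the answers already given. Small changes move the minimizers far. Parts (i) and (ii) are proved in parallel, in seven steps.

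**Step 1. Coordinates.** Translations and dilations preserve all notions in the theorem. By Lemma 2.3, we may thus assume that $C$ contains all nonnegative combinations of an orthonormal sequence with coefficient sum at most $5$. Name the corresponding coordinate functionals

$$t,\quad z,\quad y,\quad u_{c,i}\ \ (c,i\ge1),\quad \tau_n\ \ (n\ge1).$$

We refer to the coordinates $u_{c,i}$ with a fixed $c$ as *block* $c$. In the closed span of the sequence, define

$$U=\Bigl\{u\ge0:\sum_iu_{c,i}\le2^{-c}\ \ \forall c\Bigr\},\qquad \Delta=\Bigl\{\tau\ge0:\sum_n\tau_n\le1\Bigr\},$$

$$V=[0,1]\times U\times\Delta,\qquad D=[0,1]\times[0,1]\times V.$$

Points of $V$ are written $v=(y,u,\tau)$, and points of $D$ are written $(t,z,v)$. These sets are closed, bounded and convex. Moreover, $D\subset C$ and $\operatorname{diam}V\le\sqrt5$. Put

$$K=\{x\in\mathcal H:y(x)\le t(x)\}.$$

We next choose functions $f_0,d_{c,i}$ on $U$ and open half-spaces $O_{c,i}\subset\mathcal H$. For part (i), let

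$$f_0=0,\qquad d_{c,i}=(-1)^i4^{-i}u_{c,1},\qquad O_{c,i}=\begin{cases}\{u_{c,1}>\frac23\,2^{-c}\},& i\text{ odd},\\[2pt] \{u_{c,1}<\frac13\,2^{-c}\},& i\text{ even}.\end{cases}$$

For part (ii), let

$$f_0=\frac12\sum_{c,i}4^{-i}u_{c,i},\qquad d_{c,i}=-4^{-i}u_{c,i},\qquad O_{c,i}=\{u_{c,i}>2^{-c-1}\}.$$

In both settings these functions are affine and weakly continuous on $U$, with $0\le f_0\le\frac18$ and $|d_{c,i}|\le2^{-c}4^{-i}$. Minimizing block by block gives the following property.

**(P)** Let $f=f_0+\sum_{c\in J}d_{c,i(c)}+\text{const}$, where $J$ is any set of blocks. If the $u$-part of $x$ minimizes $f$ on $U$, then $x\in O_{c,i(c)}$ for all $c\in J$. In setting (ii) the minimizer is unique.

**Step 2. A family of asymptotically nonexpansive mappings.** For a digit sequence $\beta\in\{1,2\}^{\mathbb N}$ and $m\ge0$, put

$$l_m=\sum_{j\le m}\beta_j4^{-j},\qquad r_m=l_m+4^{-m},\qquad I_m=[l_m,r_m].$$

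These intervals decrease from $I_0=[0,1]$ to a point $z^*$, and distinct $\beta$ give distinct $z^*$. Each of the gaps $l_{m+1}-l_m$ and $r_m-r_{m+1}$ equals $4^{-m-1}$ or $2\cdot4^{-m-1}$.

Define $g:[0,1]\to[0,1]$ by $g(l_m)=l_{m+1}$, $g(r_m)=r_{m+1}$, $g(z^*)=z^*$, and affine interpolation across the gaps. All slopes lie in $[\frac18,\frac12]$. Hence $g$ is a $\frac12$-contraction and $g(I_m)=I_{m+1}$. Outside $I_M$, the function $g$ depends only on $\beta_1,\dots,\beta_{M+1}$.

A *move* is a tuple $(c,i,\epsilon,m,n)$, where $c,i,m,n$ are positive integers and $\epsilon=\pm1$. Its *type* is $(c,i,\epsilon)$ and its *weight* is $2^{-i}$. A *history* $\pi$ is an empty, finite or infinite sequence of moves $(c_j,i_j,\epsilon_j,m_j,n_j)$ such that $n_1<n_2<\cdots$ and the weights $w_j=2^{-i_j}$ have sum $|\pi|\le\frac14$. There are countably many finite histories.

Given $\pi$, define

$$f_j=f_{j-1}+w_j^2+\epsilon_jd_{c_j,i_j}\quad(j\ge1),\qquad a_j=\min_Uf_j\quad(j\ge0).$$

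Then $0\le f_j-f_{j-1}\le2w_j^2$, so $0\le a_j-a_{j-1}\le2w_j^2$ and $0\le f_j\le\frac14$. Let $f_\pi$ be the last of the $f_j$, or their uniform limit. Let $\tau^*\in\Delta$ have coordinates $\tau^*_{n_j}=w_j$, all others being zero. Put

$$F_j=\{(y,u,\tau)\in V:\ y\ge f_j(u),\ \ \tau_n=\tau^*_n\text{ for all }n\le n_j\}.$$

These closed convex sets decrease and contain $(1,0,\tau^*)$. The set $F_j$ depends only on the first $j$ moves. For $z\in[0,1]$, define self-mappings of $V$ by

$$\sigma_j(z)=w_j\operatorname{dist}(z,\mathbb R\setminus I_{m_j}),\qquad Q_{j,z}=Q_{F_j,\sigma_j(z)},\qquad Q_z=\lim_j\,Q_{j,z}\cdots Q_{1,z}.$$

For finite $\pi$ the last expression is a finite composition. For infinite $\pi$ the limit exists, because the $j$th factor moves points by at most $\sqrt5\,w_j^2$.

Let $\phi(s)=\min\{1,\max\{0,3s-1\}\}$ and

$$h(v)=a_0+\sum_j(a_j-a_{j-1})\,\phi(\tau_{n_j}/w_j)\in[0,\tfrac14].$$

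The $j$th term of the sum is $6w_j$-Lipschitz. Finally, define $T_\pi:\mathcal H\to D$ by

$$T_\pi x=\bigl(h(v),\,g(z),\,Q_zv\bigr),\qquad\text{where }(t,z,v)=P_Dx.$$

We now estimate the powers of $T_\pi$. Applying Lemma 2.4 to each factor of $Q_z$, we obtain

$$|g(z)-g(z')|^2+\|Q_zv-Q_{z'}v'\|^2\le\Bigl(\frac14+5\sum_jw_j^2\Bigr)|z-z'|^2+\|v-v'\|^2.$$

Since $\sum_jw_j^2\le\frac1{16}$, the mapping $S(z,v)=(g(z),Q_zv)$ is nonexpansive. With $(z_k,v_k)=S^k(z,v)$, we have

$$T_\pi^kx=\bigl(h(v_{k-1}),z_k,v_k\bigr). \tag{3.1}$$

No factor $Q_{l,z}$ increases the distance to $F_j$. For $l<j$, the factor is nonexpansive and fixes $F_j$ pointwise. For $l\ge j$, we have $P_{F_l}v\in F_j$, so convexity of the distance function shows that the distance is multiplied by at most $\cos\sigma_l(z)$. Therefore

$$\operatorname{dist}(Q_zv,F_j)\le\cos\sigma_j(z)\,\operatorname{dist}(v,F_j). \tag{3.2}$$

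For $k\ge m_j+1$ we have $z_k\in I_{m_j+1}$, and hence $\sigma_j(z_k)\ge w_j4^{-m_j-1}$. It follows that

$$\operatorname{dist}(v_k,F_j)\le\sqrt5\,\bigl[\cos(w_j4^{-m_j-1})\bigr]^{k-m_j-1}\qquad(k\ge m_j+1). \tag{3.3}$$

Fix a positive integer $N_j$, depending only on the $j$th move, such that $\operatorname{dist}(v_{k-1},F_j)\le w_j/3$ for all $k\ge N_j$ and all $x$. For these $k$, the coordinate $\tau_{n_j}$ of $v_{k-1}$ is at least $2w_j/3$. The $j$th term of $h(v_{k-1})$ is then independent of $x$. Since $S$ and $P_D$ are nonexpansive, (3.1) yields

$$\operatorname{Lip}(T_\pi^k)\le1+6\sum_{j:\,N_j>k}w_j. \tag{3.4}$$

Thus $T_\pi$ is asymptotically nonexpansive.

Next, $|z_{k+1}-z_k|\le4^{-k}$ and $\|v_{k+1}-v_k\|\le\sum_jw_j^2\operatorname{dist}(v_k,F_j)$. The last sum tends to zero uniformly in $x$ by (3.3). Since $h$ is Lipschitz, $T_\pi$ is uniformly asymptotically regular.

A fixed point of $T_\pi$ lies in $D$ and has $z=z^*$. Since $\sigma_j(z^*)>0$ for all $j$, (3.2) shows that $Q_{z^*}v=v$ exactly when $v\in\bigcap_jF_j$. For such $v$ the sum defining $h$ telescopes, and $h(v)=\min_Uf_\pi$. Consequently, for infinite $\pi$,

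$$\mathrm{Fix}(T_\pi)\cap K=\bigl\{(a,z^*,a,u,\tau^*):\ u\in\operatorname{argmin}_Uf_\pi\bigr\}\neq\emptyset,\qquad a=\min_Uf_\pi. \tag{3.5}$$

**Step 3. Choice of the digits.** Fix a method, and let $\zeta(p)$ be the $z$-coordinate of $P_Dp$. We show that $\beta$ can be chosen so that, for every finite history $\pi$, the run on $T_\pi$ satisfies

$$\mathbb P\{\zeta(p^k)=z^*\text{ for some }k\}=0. \tag{3.6}$$

Fix a finite history $\pi$, an integer $k$, and an integer $M$ at least as large as all the $m_j$. For each $\beta$, consider the run on the mapping $T_\pi$ built from $\beta$, and the event

$$H_\beta=\{\zeta(p^l)\notin I_M\text{ for all }l<k,\ \ \zeta(p^k)=z^*\}.$$

Suppose that $\beta\ne\beta'$ share their first $M+1$ digits. The two mappings agree at every $p$ with $\zeta(p)\notin I_M$. On $H_\beta$, the two runs therefore have the same first $k$ queries. Since the two values of $z^*$ differ, $H_\beta\cap H_{\beta'}=\emptyset$.

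Hence $\mathbb P(H_\beta)>0$ for only countably many $\beta$. There are countably many triples $(\pi,k,M)$, so some $\beta$ makes all these events null. By considering the first query with $\zeta(p^k)=z^*$, we see that these events cover the event in (3.6). We fix such a $\beta$ from now on.

**Step 4. Concealing moves.** Say that move $j$ is *invisible* at $p$ if the point $P_Dp$ satisfies $z\notin I_{m_j}$ and $\tau_{n_j}\le w_j/3$. In that case $Q_{j,z}=I$ and the $j$th term of $h$ vanishes. Hence $T_{\pi'}p=T_\pi p$ whenever $\pi'$ extends $\pi$ by moves that are all invisible at $p$.

A *concealed history* is a history together with integers $1\le\ell_1<\ell_2<\cdots$, called *horizons*, satisfying the following condition for each $j$. With probability at least $1-2^{-\ell_j}$, move $j$ is invisible at the first $\ell_j$ queries of the run on the mapping defined by the first $j-1$ moves. We need two facts.

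**(C1)** A finite concealed history can be extended by a move of any type, with any horizon larger than the previous ones, provided that the total weight stays at most $\frac14$.

Indeed, for the finitely many queries concerned, the probability that some $\zeta(p^k)$ lies in $I_m$ tends to $0$ as $m\to\infty$, by (3.6). Also, $\tau_n(P_Dp^k)\to0$ as $n\to\infty$ for every seed. It suffices to take $m$ and $n$ large.

**(C2)** Let a finite or infinite concealed history $\pi'$ extend a finite one $\pi$, and let $\ell$ be the first new horizon. Then the runs on $T_\pi$ and $T_{\pi'}$ have the same first $\ell$ outputs with probability at least $1-2^{1-\ell}$.

Indeed, the exceptional events of the new moves have total probability at most $2^{1-\ell}$. Outside them, induction on the moves shows that all intermediate finite histories produce the same first $\ell$ queries, and that every new move is invisible at these queries. Thus $T_{\pi'}$ and $T_\pi$ answer them identically.

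**Step 5. Rounds and the sequence $\{s_k\}$.** Enumerate the dyadic subintervals of $[0,1]$ as $E_1,E_2,\dots$, and put $\mathbb P_c=\mathbb P(\,\cdot\mid E_c)$. Write $x^k_\pi$ for the outputs of the run on $T_\pi$.

Let $\pi$ be a finite concealed history and $c$ a block. Call $i$ *admissible* if $|\pi|+4\cdot2^{-i}<\frac14$. For admissible $i$ we define an extension of $\pi$, called the *round* $(\pi,c,i)$. First use (C1) to append a move of type $(c,i,+1)$, obtaining $\pi^+$. Then ask whether there are an integer $k\ge i$ and a finite concealed extension $\pi'$ of $\pi^+$, possibly $\pi^+$ itself, such that

$$|\pi'|\le|\pi^+|+2^{-i}\qquad\text{and}\qquad\mathbb P_c\{x^k_{\pi'}\in O_{c,i}\}>\tfrac23. \tag{3.7}$$

* If not, the round ends with $\pi^+$. We say that it *closes* block $c$ with index $i$.
* If so, choose such $\pi'$ and $k$. For each move in $\pi'$ after $\pi$, including the first, append to $\pi'$ a move whose type differs only in sign. Use (C1) with horizons larger than $k$. We call $k$ the *time* of the round.

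A round adds weight at most $4\cdot2^{-i}$. Up to an additive constant, a closing round adds $d_{c,i}$ to $f_\pi$, and any other round leaves $f_\pi$ unchanged. Make the choices above once and for all, for every triple $(\pi,c,i)$. Let $N(\pi,c,i)$ be the largest $N_j$ among the moves added in the round.

For $|\pi|<\frac14$, a block $c$, a parity $e\in\{0,1\}$ and an integer $M\ge1$, consider the set of all rates $\theta$ such that

$$\theta_1\le M,\qquad\theta_{N(\pi,c,i)}\le M2^{-i}\quad\text{for all admissible }i\equiv e\pmod 2. \tag{3.8}$$

Because rates are nonincreasing, the pointwise supremum of this set is again a rate. The two settings (i) and (ii) give countably many such suprema, say $\rho^1,\rho^2,\dots$. Define

$$s_k=\frac1k+\Bigl(\sum_{n\ge1}2^{-n}\frac{\rho^n_k}{1+\rho^n_1}\Bigr)^{1/2}. \tag{3.9}$$

Then $s_k\downarrow0$, and every rate satisfying some condition (3.8) is $O(s_k^2)$.

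Now let $\theta$ be a rate with $\theta_k/s_k\not\to0$. It satisfies none of the conditions (3.8). Hence, for all $\pi,c,e$ as above,

$$\limsup_{i\to\infty,\ i\equiv e}\ 2^i\,\theta_{N(\pi,c,i)}=\infty. \tag{3.10}$$

**Step 6. Construction of $T$.** Take a list of pairs $(c,e)$ in which every pair occurs infinitely often. Starting from the empty history, go through the list and play one round for each entry whose block has not been closed. At any stage only finitely many blocks are closed, so infinitely many rounds are played.

Suppose that the $r$th round starts from $\pi$ and serves the entry $(c,e)$. By (3.10), we can choose its index $\iota_r\equiv e\pmod2$ so that

$$\iota_r\ge\iota_{r-1}+3,\qquad 24\cdot2^{-\iota_r}\le2^{-r}\theta_{N^{(r)}},\qquad\text{where }\iota_0=3,\quad N^{(r)}=N(\pi,c,\iota_r).$$

The first condition keeps the total weight at most $\frac1{14}$, so all these indices are admissible. It also ensures that the rounds after the $r$th add total weight at most $\frac47\,2^{-\iota_r}$.

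Let $\pi^\infty$ be the resulting infinite concealed history. Put $T=T_{\pi^\infty}$ and $x^k=x^k_{\pi^\infty}$. By (3.4) and the monotonicity of $\theta$,

$$\operatorname{Lip}(T^k)-1\le\sum_{r:\,N^{(r)}>k}24\cdot2^{-\iota_r}\le\sum_{r\ge1}2^{-r}\theta_k=\theta_k.$$

Thus $T$ has rate $\theta$.

Let $J$ be the set of closed blocks, and let $i(c)$ be the index with which $c\in J$ was closed. Passing to the limit along the ends of the rounds gives $f_{\pi^\infty}=f_0+\sum_{c\in J}d_{c,i(c)}+\text{const}$. By (3.5) and (P),

$$\emptyset\ne\mathrm{Fix}(T)\cap K\subset O_{c,i(c)}\qquad\forall c\in J, \tag{3.11}$$

and in setting (ii) the set $\mathrm{Fix}(T)\cap K$ is a single point.

If $c\in J$, every sufficiently long finite initial segment of $\pi^\infty$ satisfies the weight bound in (3.7) for the round that closed $c$. It therefore violates the probability bound in (3.7) for every $k\ge i(c)$. The horizons tend to infinity, so (C2) gives

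$$\mathbb P_c\{x^k\in O_{c,i(c)}\}\le\tfrac23\qquad\forall k\ge i(c). \tag{3.12}$$

If $c\notin J$, then block $c$ is served by infinitely many rounds of each parity. For such a round, with index $i$ and time $k\ge i$, (3.7) and (C2) give

$$\mathbb P_c\{x^k\in O_{c,i}\}>\tfrac23-2^{-k}/\mathbb P(E_c). \tag{3.13}$$

**Step 7. Failure with probability one.** Let $A$ be the event on which both of the following hold.

* For every $c\in J$, we have $x^k\in O_{c,i(c)}$ for all large $k$.
* In setting (i), $\lim_ku_{c,1}(x^k)$ exists in $\mathbb R$ for every $c$. In setting (ii), $\lim_{i}\sup_k|u_{c,i}(x^k)|=0$ for every $c$.

This event is measurable. By (3.11), it contains every seed for which $x^k$ converges to a point of $\mathrm{Fix}(T)\cap K$, weakly in setting (i) or strongly in setting (ii). For the latter, note that orthonormal coordinates tend to zero uniformly on a norm compact set.

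Suppose that $\mathbb P(A)>0$. By the Lebesgue density theorem, $\mathbb P_c(A)>\frac9{10}$ for some $c$.

*Case 1: $c\in J$.* Fatou's lemma gives $\liminf_k\mathbb P_c\{x^k\in O_{c,i(c)}\}\ge\frac9{10}$. This contradicts (3.12).

*Case 2: $c\notin J$.* In setting (i), let $k_n$ and $k_n'$ be the times of the $n$th odd and the $n$th even round for block $c$. Both tend to infinity. Put

$$A_n=\{u_{c,1}(x^{k_n})-u_{c,1}(x^{k'_n})>\tfrac13\,2^{-c}\}.$$

In setting (ii), let $A_n$ be the event in (3.13) for the $n$th round of block $c$. The indices of these rounds tend to infinity.

In both settings, (3.13) gives $\liminf_n\mathbb P_c(A_n)\ge\frac13$. However, each seed in $A$ belongs to only finitely many $A_n$, so $\limsup_n\mathbb P_c(A_n)\le\frac1{10}$. This is again a contradiction.

Hence $\mathbb P(A)=0$, which proves both (i) and (ii). □

We next show that Theorem 3.1 describes the only obstruction.

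**Theorem 3.2** *Assume (H1)–(H3), and let $s_k$ be chosen by (S1) or (S2). Then the sequence $\{x^k\}$ of Algorithm 2.1 converges strongly to the solution $x^*$ of (1.1).*

*Proof* Put $\Gamma_k=\|x^k-x^*\|^2$. Let $\theta$ be a rate of $T$, taken to be the one in (S1) if that rule is used.

**Step 1. The powers of $T$.** We claim that $s_k\to0$, $\sum_ks_k=\infty$, and, for all large $k$,

$$\|T^nx^k-x^*\|^2\le\Gamma_k+\varepsilon_ks_k(1+\Gamma_k)\qquad(n=k,k+1), \tag{3.14}$$

where $0\le\varepsilon_k\to0$. Under (S1) this is immediate.

Under (S2), we have $s_k\ge1/k$, and $s_k\to0$ because $\hat\theta_k\le\theta_k$. For large $k$, choose $p\in Z_k$ with $\|p-x^*\|\le k^{-2}$. Comparison with $T^np$ gives

$$\|T^nx^k-x^*\|\le(1+\hat\theta_k)\|x^k-x^*\|+2(1+\theta_1)k^{-2}.$$

Since $\hat\theta_k\le s_k^2$ and $k^{-2}\le s_k^2$, this implies (3.14).

**Step 2. A recursive inequality.** Apply (2.2) to $y^k$ with $w=z^k$, and to $z^k$ with $w=x^*$. Add the two inequalities, and use (2.1) together with $\Phi(y^k,x^*)\le0$. We obtain

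$$\langle x^k-y^k,z^k-y^k\rangle+\langle x^k-z^k,x^*-z^k\rangle\le\alpha L\bigl(\|x^k-y^k\|^2+\|y^k-z^k\|^2\bigr).$$

Expanding the inner products gives $\|z^k-x^*\|^2\le\Gamma_k-(1-2\alpha L)\|x^k-y^k\|^2$.

The point $v^k$ is a convex combination of $x^k$ and the $q_i^k$, in which $x^k$ has weight at least $\frac12$. By the identity for the squared norm of a convex combination,

$$\|v^k-x^*\|^2\le\Gamma_k+\varepsilon_ks_k(1+\Gamma_k)-R_k',$$

where

$$R_k'=\frac{1-2\alpha L}{4}\|x^k-y^k\|^2+\sum_{i=1}^{k+4}2^{-i-2}\|q^k_i-x^k\|^2.$$

Now apply Lemma 2.5(i) to $\Psi$, with $x=v^k$, $q=x^*$ and $\lambda=\min\{1,\nu/(2L)\}$. By strong monotonicity,

$$(1+\nu s_k)\Gamma_{k+1}+\Bigl(1-\frac{2Ls_k}{\lambda}\Bigr)\|x^{k+1}-v^k\|^2\le\|v^k-x^*\|^2-2s_k\Psi(x^*,x^{k+1}).$$

Put $R_k=R_k'+\frac12\|x^{k+1}-v^k\|^2$. For large $k$ we conclude that

$$(1+\nu s_k)\Gamma_{k+1}\le\Gamma_k+s_kb_k,\qquad b_k=\varepsilon_k(1+\Gamma_k)-2\Psi(x^*,x^{k+1})-\frac{R_k}{s_k}. \tag{3.15}$$

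**Step 3. Boundedness.** Since $\Psi(x^*,\cdot)$ has a continuous affine minorant, there is $M\ge0$ with $-2\Psi(x^*,x)\le M+\frac\nu2\|x-x^*\|^2$ on $C$. Once $\varepsilon_k\le\min\{1,\nu/4\}$, (3.15) gives

$$\Bigl(1+\frac{\nu s_k}2\Bigr)\Gamma_{k+1}\le\Bigl(1+\frac{\nu s_k}4\Bigr)\Gamma_k+(M+1)s_k.$$

Hence $\Gamma_{k+1}\le\max\{\Gamma_k,4(M+1)/\nu\}$ for large $k$, and $\{x^k\}$ is bounded.

**Step 4. Convergence.** We show that $\limsup_kb_k\le0$. Otherwise there is a subsequence along which $b_k\ge b>0$ and $x^k\rightharpoonup\hat x\in C$. Along it, $R_k=O(s_k)\to0$. Thus $x^k-y^k\to0$, $x^{k+1}-x^k\to0$, and $q_i^k-x^k\to0$ for each fixed $i$. In particular,

$$\|x^k-Tx^k\|\le\|x^k-T^{k+1}x^k\|+(1+\theta_1)\|T^kx^k-x^k\|\to0.$$

By Lemma 2.1, $\hat x$ is fixed by $T$, by $G$, and by every $T_i$.

For $q\in C$ and $\lambda\in(0,1]$, Lemma 2.5(i) and monotonicity give

$$\Phi(q,y^k)\le-\Phi(y^k,q)\le L\lambda\|q-y^k\|^2+o(1).$$

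Use weak lower semicontinuity and then let $\lambda\downarrow0$. This yields $\Phi(q,\hat x)\le0$, so $\hat x\in\Omega$ by Lemma 2.5(ii). Along the subsequence we therefore have $\liminf\Psi(x^*,x^{k+1})\ge\Psi(x^*,\hat x)\ge0$, which contradicts $b_k\ge b$.

Finally, divide (3.15) by $1+\nu s_k$ and apply Lemma 2.2 with $\gamma_k=\nu s_k/(1+\nu s_k)$. We obtain $\Gamma_k\to0$. □

**Theorem 3.3** *For a nonempty closed convex set $C\subset\mathcal H$ and a set $\Theta$ of rates, the following are equivalent.*

(a) *$C$ is boundedly compact or $\Theta$ is dominated.*

(b) *For all data satisfying (H1) and (H2), some deterministic method converges strongly to the solution of (1.1) whenever $T$ has a rate in $\Theta$ and $\Omega\ne\emptyset$.*

(c) *For each closed half-space $K$, some method converges weakly to a point of $\mathrm{Fix}(T)\cap K$ with positive probability whenever $T$ has a rate in $\Theta$ and this set is nonempty.*

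(d) *For each closed half-space $K$, some method converges strongly to the point of $\mathrm{Fix}(T)\cap K$ with positive probability whenever $T$ has a rate in $\Theta$ and this set is a singleton.*

*Proof* Assume (a). If $C$ is boundedly compact, use Algorithm 2.1 with (S2). If $\{s_k\}$ dominates $\Theta$, use (S1) with the steps $s_k+1/k$. Each iteration needs finitely many values of $T$, so Theorem 3.2 gives (b).

Assume (b). If $C\cap K=\emptyset$, there is nothing to prove for $K$. Otherwise take $T_i=P_{C\cap K}$, $B_1=B_2=0$, $\Phi=0$ and $\Psi(x,y)=\langle x,y-x\rangle$. Then $\Omega=\mathrm{Fix}(T)\cap K$, and (c) and (d) follow.

If (a) fails, take $K$ from Theorem 3.1. For any method, with associated sequence $\{s_k\}$, some $\theta\in\Theta$ has $\theta_k/s_k\not\to0$. Parts (i) and (ii) of that theorem then refute (c) and (d), respectively. □

*Remark 3.1* These results relate to earlier work as follows.

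(i) The theorems of [4, 9, 13, 14, 18] give sufficient conditions for particular schemes. Theorem 3.3 gives a necessary and sufficient condition for the existence of any scheme covered by Definition 2.1. It concerns classes of mappings described by nonincreasing bounds on $\operatorname{Lip}(T^k)$. The sequence in Theorem 3.1 depends on the method, but we do not claim that it equals the method's step sizes.

(ii) Theorem 3.2 adapts standard extragradient and viscosity arguments. Unlike the theorems of [9], it uses neither the last two conditions of (1.3), nor weak continuity, nor the conditions $(\Psi_2)$ and $(\Psi_3)$ imposed there. By Remark 2.1, rule (S2) removes the first condition of (1.3) as well on every domain to which [9] applies. The nets in (S2) may be very large, and no efficiency is claimed for that rule.

(iii) The closest precedent we know for Theorem 3.1 is Bakushinskii's theorem [2] that an ill-posed linear equation cannot be regularized without knowledge of the noise level. Here every evaluation is exact, and the mappings of Step 2 create the uncertainty themselves. Computability of fixed points of nonexpansive mappings was studied by Neumann [17].

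(iv) Several general techniques in the proof are classical. They are resisting oracles [16], diagonal arguments against convergent algorithms [3], the density argument against randomized computation [11], and the dichotomy between dominated and undominated families of sequences [12].

## 4 Applications and examples

We first apply Theorem 3.1 to the separate constraints of (1.1).

**Corollary 4.1** *Let $C$ fail to be boundedly compact, and let $\varepsilon>0$. Choose any one of the following constraints: a nonexpansive fixed point problem, a GSVI, or a monotone Lipschitz variational inequality. There is a fixed problem of that kind, with solution set $X$, having the following property. For every method there is a uniformly asymptotically regular, asymptotically nonexpansive $T$ with*

$$\sup_k\operatorname{Lip}(T^k)\le1+\varepsilon,\qquad\mathrm{Fix}(T)\cap X\ne\emptyset,$$

*on which the method almost surely fails to converge weakly to a point of $\mathrm{Fix}(T)\cap X$.*

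*Proof* Let $K$ be as in Theorem 3.1 and put $X=C\cap K$. This nonempty set is the fixed point set of $P_{C\cap K}$. It is also the fixed point set of $G=P_CP_KP_C$, which arises from $B_1=I-P_K$, $\mu_1=1$ and $B_2=0$. Finally, it is the solution set of the variational inequality for $I-P_K$ on $C$. Apply Theorem 3.1(i) with $\theta_k=\min\{\varepsilon,s_k\}$. □

In particular, on the unit ball of an infinite-dimensional Hilbert space, no scheme with finitely many evaluations per iteration converges weakly to a common fixed point for every pair of asymptotically nonexpansive mappings that has one.

Nonexpansive constraints can be merged into one mapping, for example by the $W$-mapping used in [9]. The next result shows that an asymptotically nonexpansive constraint cannot be absorbed in this way.

**Corollary 4.2** *Let $C$ be bounded and noncompact, and let $K$ be as in Theorem 3.1. There is no deterministic procedure which, for every asymptotically nonexpansive $T$ with $\mathrm{Fix}(T)\cap K\neq\emptyset$, defines an asymptotically nonexpansive $\tilde T:C\to C$ with $\mathrm{Fix}(\tilde T)=\mathrm{Fix}(T)\cap K$ and computes each value of $\tilde T$ from finitely many values of $T$.*

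*Proof* The means (1.2) of $\tilde T$ would define a deterministic method. By [10], they would always converge weakly to a point of $\mathrm{Fix}(T)\cap K$, contrary to Theorem 3.1(i). □

*Example 4.1* Let $\Theta$ consist of the rates with $\sum_k\theta_k^p<\infty$ for some $p>0$, which need not be known. Monotonicity gives $\theta_k=O(k^{-1/p})$. Hence the single choice $s_k=1/\log(k+1)$ makes Algorithm 2.1 converge for the whole class. Likewise, formula (3.9) shows that every countable set of rates is dominated.

*Example 4.2* Let $\Theta$ consist of the rates with $\theta_k\le2^{-k}$ for infinitely many $k$. Given a positive null sequence $\{s_k\}$, choose $1=k_1<k_2<\cdots$ with $s_{k_{j+1}-1}\le2^{-k_j}$. Put $\theta_k=2^{-k_j}$ for $k_j\le k<k_{j+1}$. Then $\theta\in\Theta$ and $\theta_k\ge s_k$ infinitely often, so $\Theta$ is not dominated. Thus, if $C$ is not boundedly compact, even an exponential bound along an unknown subsequence does not permit a convergent method.

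*Example 4.3* The two parts of Theorem 3.1 cannot in general be merged. Let $C$ be bounded and separable, and suppose that $\mathrm{Fix}(T)\cap K$ is a single point. Fix a dense sequence in $C\cap K$, and let $x^k$ be its first term with $\|x^k-Tx^k\|<1/k$. Each search ends after finitely many evaluations. By Lemma 2.1, $x^k$ converges weakly to the solution. On such a set, uniqueness therefore restores weak convergence without a rate. If $C$ is noncompact, Theorem 3.1(ii) shows that it does not restore strong convergence.

## 5 Conclusions

Under (H1)–(H3), we have determined when the monotone bilevel equilibrium problem can be solved with finitely many evaluations of its asymptotically nonexpansive constraint per iteration. For a given class of nonincreasing rates, this is possible for all data exactly when the domain is boundedly compact or the class is dominated by one null sequence. In these cases Algorithm 2.1 converges strongly. In all other cases, one linear inequality is enough to make every method fail almost surely on some consistent instance. Outside boundedly compact domains, restrictions on the rate therefore cannot be removed by any change of algorithm within this model.
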